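# The Capacity Region of the Frame-Asynchronous Binary Doubly-Dirty Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noiseless binary doubly-dirty multiple access channel (MAC), two transmitters have weight constraints $q_1,q_2$, and each knows one of two independent uniform interference sequences. Philosof and Zamir showed that linear binning attains the sum capacity $\min\{H_b(q_1),H_b(q_2)\}$. Their scheme needs the blocks of the two users to be aligned. We determine how much of this rate any code can retain when the offset between the blocks is arbitrary and is known only to the receiver. The capacity region becomes
$$R_1+R_2\le 1-H_b(p_1*p_2),\qquad H_b(p_i)=1-H_b(q_i).$$
For $0<q_1,q_2<1/2$ this is strictly below the synchronous capacity. It is also strictly above $H_b(q_1)H_b(q_2)$, which we show to bound both linear binning and single-letter random binning without time sharing. Capacity is achieved by non-linear bins that are defined through a common time-invariant filter. We also find the capacity region when the offset is a multiple of a fixed integer. For the Gaussian channel with strong interference, in contrast, the loss due to asynchronism vanishes at high SNR, and it is zero whenever $N\le\sqrt{P_1P_2}-\min\{P_1,P_2\}$.

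**Index Terms.** Dirty paper coding, frame asynchronism, linear binning, Mrs. Gerber's lemma, convolutional lattices.

## I. Introduction

The binary doubly-dirty MAC has output
$$Y=X_1\oplus X_2\oplus S_1\oplus S_2, \tag{1}$$
where $S_1$ and $S_2$ are independent i.i.d. Bernoulli$(1/2)$ sequences. User $i$ sees $S_i$ over a block of $n$ symbols and then chooses an input block of Hamming weight at most $nq_i$, where $0\le q_i\le 1/2$. Logarithms are to base 2, $H_b$ is the binary entropy function, and $x*y=x(1-y)+y(1-x)$. We write $\eta_i\triangleq H_b(q_i)$.

Philosof and Zamir [1] proved that the capacity region of (1) is
$$R_1+R_2\le\min\{\eta_1,\eta_2\}. \tag{2}$$
Each user steers $X_i\oplus S_i$ into a coset of a common linear code, and the receiver reads off the sum of the two cosets. They also showed that the single-letter random binning region of Jafar [2] can be strictly smaller than (2).

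Cosets can be added in this way only when the two blocks occupy the same time interval. We ask how far (2) extends when they do not, in the totally asynchronous model of Poltyrev [3] and Hui and Humblet [4].

**Definition 1.** A code of length $n$ has one encoder for each user, which is applied in every frame. For $j\in\mathbb Z$, frame $j$ of user 1 occupies the times $jn+\{1,\dots,n\}$, and frame $j$ of user 2 occupies $d+jn+\{1,\dots,n\}$. The input of user $i$ in frame $j$ is a function of its interference in that frame and of a message $W_{i,j}$, and it must obey the input constraint. The messages are independent and uniform, with rates $R_1,R_2$.

The delay $d\in\{0,\dots,n-1\}$ is known only to the receiver. The receiver estimates each message from a finite window of the output, of any length. A rate pair is achievable if it is approached by codes with $n\to\infty$ whose error probability per message, maximized over $d$, tends to zero.

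In the *$m$-synchronous* model, $n$ and $d$ are restricted to multiples of a fixed integer $m$. Total asynchronism is the case $m=1$.

For a memoryless MAC without states, asynchronism only removes the convex hull operation from the capacity formula [3], [4]. Since [1] attains all of (2) without time sharing, one might expect no loss here. We show that there is a loss, and we compute it exactly (Theorem 1). For small $q_1=q_2=q$, the sum capacity falls from $H_b(q)$ to about $(2\ln2)H_b(q)^2$. Moreover, neither of the two techniques compared in [1] reaches the new capacity (Theorem 2).

Verdú [5] showed that on a MAC with memory, asynchronism in effect forces stationary inputs and can reduce the sum capacity. Our converse uses this principle, together with the argument by which Shamai and Wyner [6] extended Mrs. Gerber's lemma [7] to stationary binary processes. For $m>1$ we use the inequality of Jog and Anantharam [8]. The model with $m=2$ was studied for channels without states by Farkas and Kói [9].

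For *bounded* delays, Wang, Huang and Narayanan [10] showed that compute-and-forward loses no rate, and Yemini, Somekh-Baruch and Leshem [11] studied a cognitive MAC. In Definition 1 the range of the delay grows with the block length.

The main new ingredient is a code that meets the converse. Its bins are non-linear, yet the sum of two bins stays small at every relative shift. Partially structured codes have been used on synchronous MACs with states by Padakandla and Pradhan [12] and by Heidari, Shirani and Pradhan [13]. Those constructions use aligned blocks.

The synchronous Gaussian channel was studied by Philosof, Zamir, Erez and Khisti [14]. We show that their lattice rates, before time sharing, survive total asynchronism (Theorem 3). The proof uses lattices with Toeplitz generator matrices, as in the signal codes of Shalvi, Sommer and Feder [15].

Section II derives the binary capacity region. Section III compares it with linear and random binning. Section IV treats the Gaussian channel. The longer proofs are in the appendices.

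## II. The Capacity Region of the Asynchronous Binary Doubly-Dirty MAC

For $a\in[0,1]$, let $p(a)\in[0,1/2]$ be the solution of $H_b(p)=1-a$, and put
$$\phi(a,b)\triangleq1-H_b\big(p(a)*p(b)\big).$$
This is the capacity of a cascade of two binary symmetric channels with capacities $a$ and $b$. In particular, $\phi(a,1)=a$ and $\phi(a,0)=0$. For $x,y\in[0,m]$ define
$$\Phi(x,y)\triangleq\begin{cases}j+\phi(x-j,y-j),&\text{if }x,y\in[j,j+1]\text{ for an integer }j,\\ \min\{x,y\},&\text{otherwise.}\end{cases}$$
With $\langle x\rangle_r\triangleq\min\{1,[x-r+1]^+\}$ we have
$$\sum_{r=1}^m\langle x\rangle_r=x,\qquad \sum_{r=1}^m\phi\big(\langle x\rangle_r,\langle y\rangle_r\big)=\Phi(x,y). \tag{3}$$
Hence $\Phi$ is continuous and non-decreasing in each argument.

**Theorem 1.** *For every $m\ge1$ and $q_1,q_2\in[0,1/2]$, the $m$-synchronous capacity region of (1) consists of the non-negative pairs with*
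$$R_1+R_2\le C_m\triangleq\frac1m\Phi(m\eta_1,m\eta_2). \tag{4}$$
*In particular, the totally asynchronous sum capacity is $C_1=\phi(\eta_1,\eta_2)$.*

The proof uses three lemmas. The first restates [8, Theorem 4.1, Corollary 4.1 and Section 5] in terms of $\Phi$. For $m=1$ it is Mrs. Gerber's lemma.

**Lemma 1** (Jog and Anantharam). *The function $\Phi$ is concave in each argument separately. If $V_1,V_2$ are independent and take values in $\mathbb Z_2^m$, then*
$$m-H(V_1\oplus V_2)\le\Phi\big(m-H(V_1),\,m-H(V_2)\big).$$

The second lemma supplies the filter. For a polynomial $h(z)=\sum_uh_uz^u$ with $h_0=1$, write $(h\star v)_t=\sum_uh_uv_{t-u}$. Let $\mathsf H_k$ be the $k\times k$ lower triangular Toeplitz matrix with entries $h_{t-u}$. Define the $m$-periodic sequences
$$p_{i,t}\triangleq p\big(\langle m\eta_i\rangle_r\big)\quad\text{for }t\equiv r \pmod m,\ \ 1\le r\le m.$$

**Lemma 2.** *For every $\delta>0$ there are a multiple $k$ of $m$ and a binary polynomial $h$, of degree less than $k$ and with $h_0=1$, such that the following holds for both $i=1,2$. There is a pair of random vectors $(\mathbf T_i,\mathbf E_i)$ in which $\mathbf T_i$ is uniform on $\mathbb Z_2^k$, the entries of $\mathbf E_i$ are independent Bernoulli$(p_{i,t})$, and*
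$$\mathbb E\,w_H(\mathbf T_i\oplus\mathsf H_k^{-1}\mathbf E_i)\le k(q_i+\delta).$$

The proof is in Appendix I. The third lemma provides an outer code. We state it in a form that also covers the Gaussian channel.

**Definition 2.** Let $\mathbb A$ be $\mathbb Z_2$ or $\mathbb R/\mathbb Z$. Fix an integer $L$ and a multiple $k$ of $m$. For each multiple $n$ of $k$, an *inner scheme* specifies how each user computes its input in a frame from a word in $\mathbb A^n$, its interference in the frame, and a random seed. The seeds are drawn once, independently of everything else. They are reused in every frame and are known to the receiver.

From $Y_{t-L},\dots,Y_t$ the receiver computes a symbol $Y'_t\in\mathbb A$. Define $Z'_t$ by
$$Y'_t=c_{1,t}+c_{2,t}+Z'_t,$$
where $c_{i,t}$ is the word symbol of user $i$ at time $t$. For an interval $I$, let $I^\circ$ be what remains of $I$ after deleting the first $L$ positions of every frame of either user.

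The scheme *supports rate $C$* if for every $\epsilon>0$ there is $\gamma>0$ such that the following hold for all large $n$, all admissible $d$, and all intervals with $|I|\le n/2$.

- **(a)** The law of $Z'_{I^\circ}$ does not depend on the words.
- **(b)** With probability at least $1-e^{-\gamma n}$, $Z'_{I^\circ}$ lies in a fixed set $\mathcal N_I\subset\mathbb A^{I^\circ}$ whose uniform probability is at most $2^{-|I|C+\epsilon n}$.
- **(c)** For any word, the input in a given frame violates its constraint with probability at most $e^{-\gamma n}$.

Note that $|I\setminus I^\circ|\le2L$ for such intervals.

**Lemma 3.** *If an inner scheme supports rate $C$, then every non-negative pair with $R_1+R_2<C$ is achievable by deterministic codes.*

The proof is in Appendix II.

*Proof of Theorem 1.* ***The converse part:*** Fix a code with error probability $P_e$, and let $V_i=X_i\oplus S_i$. Group the symbols into $m$-tuples, so that one frame of user $i$ becomes $\mathbf V_i=(V_i[1],\dots,V_i[\nu])$ with $\nu=n/m$. Let $W_i$ be the message of this frame, and define the *profile*
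$$a_i(u)\triangleq m-H\big(V_i[u]\,\big|\,W_i,V_i[1],\dots,V_i[u-1]\big),\qquad1\le u\le\nu.$$
Extend it periodically to all integers $u$.

We have $n=H(\mathbf S_i|W_i)\le H(\mathbf V_i|W_i)+H(\mathbf X_i)$, and the weight constraint gives $H(\mathbf X_i)\le n\eta_i$. By the chain rule,
$$\frac1\nu\sum_{u=1}^\nu a_i(u)\le m\eta_i. \tag{5}$$

Now fix $d$, and index the $m$-tuples by the clock of the receiver. Consider the outputs $Y[1],\dots,Y[J\nu]$, and let $\mathbf W$ collect the messages of all frames that meet them. For a given $u$, let $A_i$ consist of the messages of user $i$ in those frames, together with its $m$-tuples in those frames before time $u$.

The pairs $(V_1[u],A_1)$ and $(V_2[u],A_2)$ are independent. Different frames are also independent, so
$$m-H(V_1[u]\,|\,A_1)=a_1(u),\qquad m-H(V_2[u]\,|\,A_2)=a_2(u-d/m).$$
Apply Lemma 1 for each value of $(A_1,A_2)$, and then use Jensen's inequality in one argument at a time. This gives
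$$\begin{aligned}m-H\big(Y[u]\,\big|\,\mathbf W,Y[1],\dots,Y[u-1]\big)&\le m-H\big(V_1[u]\oplus V_2[u]\,\big|\,A_1,A_2\big)\\&\le\Phi\big(a_1(u),a_2(u-d/m)\big).\end{aligned}$$
Summing over $u$,
$$I\big(\mathbf W;Y[1],\dots,Y[J\nu]\big)\le J\sum_{u=1}^\nu\Phi\big(a_1(u),a_2(u-d/m)\big).$$

As $J\to\infty$ with the code fixed, these outputs contain the decoding windows of $J-O(1)$ messages of each user. The messages are independent, so Fano's inequality shows that the left side is at least $(J-O(1))[(1-P_e)n(R_1+R_2)-2]$. Divide by $Jn$, let $J\to\infty$, and average over the $\nu$ admissible delays:
$$(1-P_e)(R_1+R_2)-\frac2n\le\frac1{m\nu^2}\sum_{u=1}^\nu\sum_{v=1}^\nu\Phi\big(a_1(u),a_2(v)\big). \tag{6}$$
By separate concavity, monotonicity and (5), the right side is at most $C_m$.

***The direct part:*** Take $k$ and $h$ from Lemma 2, and let $L=k-1$. Each frame is cut into sub-blocks of length $k$, indexed by $b=1,\dots,n/k$. The seed of each user has one independent component for each index $b$.

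- **Encoder of user $i$.** Let $\mathbf c$ be the word. Let $\mathbf v=\mathbf x\oplus\mathbf s$ inside the frame, and set it to zero before the frame. On sub-block $b$, the sequence $h\star\mathbf v$ equals $\mathsf H_k\mathbf v^{(b)}\oplus\mathbf r^{(b)}$, where $\mathbf r^{(b)}$ depends only on earlier sub-blocks. The encoder forms
$$\mathbf T^{(b)}=\mathbf s^{(b)}\oplus\mathsf H_k^{-1}\big(\mathbf r^{(b)}\oplus\mathbf c^{(b)}\big).$$
It uses component $b$ of its seed to draw $\mathbf E^{(b)}$ from the conditional law of $\mathbf E_i$ given $\mathbf T_i=\mathbf T^{(b)}$. It then transmits
$$\mathbf x^{(b)}=\mathbf T^{(b)}\oplus\mathsf H_k^{-1}\mathbf E^{(b)}.$$

- **Receiver.** It computes $Y'=h\star Y$.

Substitution shows that $h\star\mathbf v=\mathbf c\oplus\mathbf E$ throughout the frame. The filter is linear and time-invariant. Therefore, whatever the delay,
$$Y'_t=c_{1,t}\oplus c_{2,t}\oplus E_{1,t}\oplus E_{2,t},\qquad t\in I^\circ. \tag{7}$$

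Every sub-block has fresh uniform interference. So, given the words and the seeds, the vectors $\mathbf T^{(b)}$ of all frames and both users are i.i.d. uniform. For large $n$, the sub-blocks of one user that meet $I$ have distinct indices, and thus use independent seed components. Their pairs $(\mathbf T^{(b)},\mathbf E^{(b)})$ are therefore independent, with the law given by Lemma 2.

Since $m$ divides $d$ and $k$, it follows that $Z'_{I^\circ}$ has independent Bernoulli$(p_{1,t}*p_{2,t})$ entries. This proves (a).

By (3), the entropy of $Z'_{I^\circ}$ is $H_0=|I|(1-C_m)+O(1)$. Let $\mathcal N_I$ be the set of its values that have probability at least $2^{-H_0-\epsilon n/2}$. This set has at most $2^{H_0+\epsilon n/2}$ elements, and Hoeffding's inequality gives (b).

Within a frame, the weights of the input sub-blocks are i.i.d. with mean at most $k(q_i+\delta)$. So (c) holds for the constraints $q_i+2\delta$.

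We may assume $q_1,q_2>0$, since otherwise $C_m=0$. Run the construction with $q_i-2\delta$ in place of $q_i$, apply Lemma 3, and let $\delta\to0$. Continuity of $\Phi$ gives (4). ∎

## III. The Rate Loss of Linear Binning and of Random Binning

We now compare $C_1$ with the two techniques considered in [1].

A *linear binning* encoder transmits $\mathbf x_i=f_i\big(\mathbf y_i(W_i)\oplus\mathsf M_i\mathbf s_i\big)$. Here $\mathsf M_i$ is a parity check matrix, $f_i$ maps each syndrome to a representative of its coset, and $\mathbf y_i$ is an arbitrary map from messages to syndromes. The two users may use different codes, and the decoder is unrestricted.

The *single-letter rate sum without time sharing* [2] is the supremum of
$$I(U_1,U_2;Y)-I(U_1;S_1)-I(U_2;S_2) \tag{8}$$
over all $P(u_1,x_1|s_1)P(u_2,x_2|s_2)$ with $\mathbb EX_i\le q_i$.

**Theorem 2.** *Under total asynchronism, linear binning on (1) achieves a rate sum of at most $\eta_1\eta_2$. The expression (8) is also at most $\eta_1\eta_2$. If $0<q_1,q_2<1/2$, then*
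$$\eta_1\eta_2<C_1<\min\{\eta_1,\eta_2\}, \tag{9}$$
*and $C_1/(\eta_1\eta_2)\to2\ln2$ as $q_1,q_2\to0$.*

*Proof.* Under linear binning, $\mathsf M_i\mathbf V_i=\mathbf y_i(W_i)$, and adding a codeword to $\mathbf s_i$ adds the same codeword to $\mathbf V_i$. Given $W_i$, the vector $\mathbf V_i$ is therefore uniform on a coset of a fixed code. Each of its bits is either uniform given the earlier bits or determined by them, so $a_i(u)\in\{0,1\}$. On $\{0,1\}^2$ we have $\phi(a,b)=ab$. Thus (5) and (6) give the bound $\eta_1\eta_2$.

The bound on (8) is proved in Appendix III.

For (9), use the expansion
$$\psi(\beta)\triangleq1-H_b\Big(\frac{1-\beta}2\Big)=\sum_{j\ge1}w_j\beta^{2j},\qquad w_j=\frac1{2j(2j-1)\ln2},\quad\sum_jw_j=1. \tag{10}$$
Choose $\beta_i\in(0,1)$ with $\psi(\beta_i)=\eta_i$. Then $C_1=\psi(\beta_1\beta_2)<\min_i\psi(\beta_i)$, and
$$C_1-\eta_1\eta_2=\sum_{j<l}w_jw_l\big(\beta_1^{2j}-\beta_1^{2l}\big)\big(\beta_2^{2j}-\beta_2^{2l}\big)>0.$$
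The limit follows from $\psi(\beta)\sim w_1\beta^2$ as $\beta\to0$. ∎

The profile explains these gaps. A linear code puts all of its redundancy into a fraction of at most $\eta_i$ of the positions. Synchronous users can make these positions coincide. On average over the delay, only a fraction of at most $\eta_1\eta_2$ coincide. By the concavity in (6), it is then better to spread the redundancy evenly over all positions. The bins in (7) do this: for $m=1$ they are essentially Hamming balls in the filtered domain.

| Rate sum (bits) | $q=0.01$ | $q=0.11$ | $q=0.3$ |
|---|---|---|---|
| Synchronous capacity [1] | 0.0808 | 0.500 | 0.881 |
| Even delays, $C_2$ | 0.0169 | 0.500 | 0.808 |
| All delays, $C_1$ | 0.0087 | 0.286 | 0.798 |
| Bound $\eta_1\eta_2$ of Theorem 2 | 0.0065 | 0.250 | 0.777 |

*Table I. Rounded rate sums for $q_1=q_2=q$.*

The right inequality in (9) says that $\phi(a,b)<\min\{a,b\}$ on $(0,1)^2$. Together with Theorem 1, it identifies when partial synchronization is enough.

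**Corollary 1.** *$C_m$ equals the synchronous sum capacity if and only if the closed interval between $m\eta_1$ and $m\eta_2$ contains an integer.*

Take $q_1=q_2=q$. If $H_b(q)=1/2$, then telling one user the parity of the delay, once, restores the full capacity. If $H_b(q)$ is irrational, no fixed $m$ does.

## IV. The Asynchronous Gaussian Doubly-Dirty MAC

We now apply Definition 1, with $m=1$, to the channel
$$Y=X_1+X_2+S_1+S_2+Z. \tag{11}$$
The sequences $S_i\sim\mathcal N(0,Q_i)$ and $Z\sim\mathcal N(0,N)$ are independent and i.i.d., with $N>0$. In every frame the inputs must satisfy $\|\mathbf x_i\|^2\le nP_i$, where $P_i>0$. Let $P=\min\{P_1,P_2\}$.

**Theorem 3.** *For all $Q_1,Q_2$, every non-negative pair with*
$$R_1+R_2<\frac12\log\frac{P_1+P_2+N}{2N+(\sqrt{P_1}-\sqrt{P_2})^2} \tag{12}$$
*is achievable on (11) under total asynchronism. In the limit $Q_1,Q_2\to\infty$:*

1. *If $N\le\sqrt{P_1P_2}-P$, the asynchronous and synchronous capacity regions are both $R_1+R_2\le\frac12\log(1+P/N)$.*
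2. *For all powers, the two sum capacities differ by at most $\frac12\log\big(1+\frac N{N+2P}\big)$, which vanishes as $P/N\to\infty$.*

The rate (12) is that of the synchronous scheme in [14, Theorem 4], whose dithering and scaling we follow. Lattices with normalized second moment close to $1/(2\pi e)$ are known to exist [16]. We need one that comes from a time-invariant filter with a stable inverse.

**Lemma 4.** *For every $\delta>0$ there are an integer $k$ and a real polynomial $h$, with $h_0=1$ and with no zeros in $|z|\le1$, such that the lattice $\Lambda=\mathsf H_k^{-1}\mathbb Z^k$ has second moment per dimension $\sigma_\Lambda^2\le(1+\delta)/(2\pi e)$.*

The proof is in Appendix I.

*Proof of Theorem 3.* ***The direct part:*** Take $h$ and $\Lambda$ from Lemma 4, and let $L=\deg h$ and $\mathbb A=\mathbb R/\mathbb Z$. Fix $0<P_i'<P_i$ and put
$$\rho_i=\frac{\sqrt{P_i'}}{\sigma_\Lambda},\qquad\alpha=\sigma_\Lambda\frac{\sqrt{P_1'}+\sqrt{P_2'}}{P_1'+P_2'+N}.$$
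The seed of user $i$ is a dither $\boldsymbol\omega_i$, uniform on $[0,1)^n$. Frames are again cut into sub-blocks of length $k$.

- **Encoder of user $i$.** It transmits $\mathbf x=\rho_i\mathbf u$, where
$$\mathbf u^{(b)}=\Big[\mathsf H_k^{-1}\big(\mathbf c^{(b)}+\boldsymbol\omega_i^{(b)}-\mathbf r^{(b)}\big)-\alpha\mathbf s^{(b)}\Big]\bmod\Lambda.$$
The reduction is into the Voronoi cell. The vector $\mathbf r^{(b)}$ is the contribution of the earlier sub-blocks of the frame to $h\star(\mathbf u+\alpha\mathbf s)$. Thus $h\star(\mathbf u+\alpha\mathbf s)\equiv\mathbf c+\boldsymbol\omega_i\pmod1$ throughout the frame, with the sequence set to zero before the frame.

- **Receiver.** It computes $Y'=[h\star(\alpha Y)-\omega_1-\omega_2]\bmod1$, with each dither aligned to the frames of its user.

On $I^\circ$ we obtain $Z'=(h\star\tilde Z)\bmod1$, where
$$\tilde Z=(\alpha\rho_1-1)u_1+(\alpha\rho_2-1)u_2+\alpha Z.$$

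Fix the words and the interference. In any frame, $\mathbf u^{(b)}$ is a function of $\boldsymbol\omega_i^{(1)},\dots,\boldsymbol\omega_i^{(b)}$, and it is uniform on the Voronoi cell given the first $b-1$ of these. Hence sub-blocks with distinct indices are i.i.d. uniform on that cell, even if they belong to different frames. They are also independent of the other user and of $Z$.

This gives (c), by Hoeffding's inequality. For large $n$, the sub-blocks of a user that meet $I$ or the $L$ positions before it have distinct indices, so (a) follows too.

To prove (b), let $r=|I|$. The Voronoi cell is symmetric, so $\mathbb E\|\tilde Z_I\|^2=r\sigma^2+O(1)$, where
$$\sigma^2=\sigma_\Lambda^2\sum_i(\alpha\rho_i-1)^2+\alpha^2N=\sigma_\Lambda^2\,\frac{2N+(\sqrt{P_1'}-\sqrt{P_2'})^2}{P_1'+P_2'+N}.$$
The variables $\tilde Z_t^2$, $t\in I$, are uniformly sub-exponential, and they are independent within each residue class modulo $k$. For any $\kappa>0$, a Chernoff bound on each class shows that $\|\tilde Z_I\|^2\le r\sigma^2+\kappa n$, except with probability exponentially small in $n$.

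Let $B$ consist of $I\setminus I^\circ$ and the first $L$ positions of $I$, so that $|B|\le3L$. Outside $B$, the vector $Z'_I$ agrees with $\mathsf H_r\tilde Z_I$ modulo 1. Define
$$\mathcal N_I=\big\{(\mathsf H_r\mathbf z+\boldsymbol\xi)\bmod1:\ \|\mathbf z\|^2\le r\sigma^2+\kappa n,\ \ \boldsymbol\xi\in[0,1)^I\text{ supported on }B\big\}.$$
This set constrains only coordinates in $I^\circ$, and it contains $Z'$ except with exponentially small probability.

The Taylor coefficients of $1/h$ are absolutely summable, so $\|\mathsf H_r^{-1}\|$ is bounded uniformly in $r$. Hence $\|\mathsf H_r^{-1}\boldsymbol\xi\|=O(1)$. For large $n$, the set $\mathcal N_I$ therefore lies in the image under $\mathsf H_r$, reduced modulo 1, of a ball of squared radius $r\sigma^2+2\kappa n$. Since $\det\mathsf H_r=1$, its measure is at most
$$\Big(2\pi e\Big(\sigma^2+\frac{2\kappa n}r\Big)\Big)^{r/2}\le(2\pi e\sigma^2)^{r/2}e^{\kappa n/\sigma^2}.$$

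As $\kappa$ is arbitrary, the scheme supports the rate $-\frac12\log(2\pi e\sigma^2)$. Apply Lemma 3, and let $\delta\to0$ and $P_i'\to P_i$. This proves (12).

***The converse part:*** When $d=0$, the other frames are independent of the frame being decoded. So every asynchronously achievable pair is also synchronously achievable. In the limit of strong interference, the synchronous rate sum is at most $\frac12\log(1+P/N)$ [14, Corollary 2].

For item 1, suppose that $P_1=P$. The hypothesis allows user 2 to lower its power to $(P+N)^2/P$, and the right side of (12) then equals $\frac12\log(1+P/N)$. For item 2, let both users transmit with power $P$. The right side of (12) becomes $\frac12\log(\frac12+P/N)$, which gives the stated gap. ∎

## V. Summary

We found the capacity region of the noiseless binary doubly-dirty MAC under total frame asynchronism, and under synchronization modulo any fixed $m$. For $0<q_1,q_2<1/2$, no code retains the rate of [1] at all delays, and linear binning is no longer optimal. A common linear filter with non-linear bins achieves capacity.

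On the Gaussian channel with strong interference, a common filter followed by reduction modulo 1 removes the loss at high SNR. The difference between the two channels lies in the alphabet. The real line has a discrete subgroup at every scale, so a lattice can spread its redundancy evenly over time. The group $\mathbb Z_2$ has only trivial subgroups, so a binary linear code cannot.

## Appendix I. Existence of Good Time-Invariant Filters

Both proofs begin with a first-difference argument of the kind used for random convolutional codes [17, Ch. 6]. They end with Marton's coupling inequality [18], [19, Ch. 8]: if $\pi$ is a product law on $k$ coordinates and $\pi'$ is any law on the same space, then there is a coupling of $\pi$ and $\pi'$ under which the expected number of differing coordinates is at most
$$\sqrt{\tfrac{\ln2}2\,k\,D(\pi'\|\pi)}. \tag{13}$$
We write $b^j=(b_1,\dots,b_j)$.

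*Proof of Lemma 2.* Fix $i$ and drop it from the notation. Let $\mathbf E$ have the required law, and let $\mathbf B$ be an independent vector of $k$ i.i.d. Bernoulli$(q)$ bits. Draw $h_1,\dots,h_{k-1}$ independently and uniformly. Let $P_h$ be the law of $\mathsf H_k\mathbf B\oplus\mathbf E$, and let $D_h$ be its divergence from the uniform law.

Suppose that $(\mathbf b,\mathbf e)$ and $(\mathbf b',\mathbf e')$ first differ at coordinate $j$, and consider the equation
$$\mathsf H_k(\mathbf b\oplus\mathbf b')=\mathbf e\oplus\mathbf e'.$$
Its coordinate $j$ forces $b_j\ne b'_j$. For $1\le u\le k-j$, its coordinate $j+u$ then determines $h_u$ from $h_1,\dots,h_{u-1}$. So the equation holds with probability at most $2^{j-k}$. Summing over $(\mathbf b',\mathbf e')$,
$$\mathbb E_h\big[2^kP_h(\mathsf H_k\mathbf b\oplus\mathbf e)\big]\le2^kP(\mathbf b,\mathbf e)+\sum_{j=1}^k2^jP(b^{j-1},e^{j-1})\le2\sum_{j=0}^k2^jP(b^j,e^j).$$

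Put $\Sigma_j=j+\log P(B^j,E^j)$. By Jensen's inequality,
$$\mathbb E_hD_h\le\log(2k+2)+\mathbb E\max_{0\le j\le k}\Sigma_j.$$
The process $\Sigma_j$ has independent increments of bounded variance. By (3), $\sum_{t=1}^mH_b(p_t)=m(1-\eta)$. Thus $\mathbb E\Sigma_j$ vanishes at multiples of $m$, and it is bounded. Doob's $L^2$ inequality now gives $\mathbb E_hD_h=O(\sqrt k)$. Adding the bounds for the two users, we find a single $h$ with $D_h=O(\sqrt k)$ for both.

The matrix $\mathsf H_k$ is invertible, so $\tilde{\mathbf T}=\mathbf B\oplus\mathsf H_k^{-1}\mathbf E$ also has divergence $D_h$ from uniform. By (13), we can adjoin a uniform vector $\mathbf T$ with $\mathbb E\,w_H(\mathbf T\oplus\tilde{\mathbf T})=O(k^{3/4})$. Then
$$\mathbb E\,w_H(\mathbf T\oplus\mathsf H_k^{-1}\mathbf E)\le\mathbb E\,w_H(\mathbf B)+O(k^{3/4})=kq+O(k^{3/4}).$$
Taking $k$ large completes the proof. ∎

*Proof of Lemma 4.* Let $g(z)=1+g_1z+\dots+g_{k-1}z^{k-1}$, where the $g_u$ are independent and uniform on $[0,1)$. Let $\mathsf G$ be its $k\times k$ lower triangular Toeplitz matrix, and let $\Lambda=\mathsf G\mathbb Z^k$. Since $\mathsf G$ has unit diagonal, the cube $[0,1)^k$ is a fundamental cell of $\Lambda$.

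Let $\mathbf B$ have i.i.d. $\mathcal N(0,1/(2\pi e))$ entries, and write $\mu$ for this product density in any dimension. Let $\tilde{\mathbf T}$ be the reduction of $\mathbf B$ modulo $\Lambda$ into the cube. Its divergence from the uniform law is
$$D_g=\mathbb E\log\sum_{\lambda\in\Lambda}\mu(\mathbf B+\lambda).$$

Consider $\lambda=\mathsf G\mathbf a$, where the first non-zero entry of $\mathbf a\in\mathbb Z^k$ is $a_j$. Then $\lambda_1=\dots=\lambda_{j-1}=0$ and $\lambda_j=a_j$. For $u\ge1$,
$$\lambda_{j+u}=a_{j+u}+a_jg_u+\sum_{v=1}^{u-1}g_va_{j+u-v}.$$
For every real $y$ and every non-zero integer $a_j$,
$$\sum_{a\in\mathbb Z}\int_0^1\mu(y+a+a_js)\,ds=1.$$
Use this identity to sum over $a_{j+u}$ and integrate over $g_u$, successively for $u=k-j,\dots,1$. The result is
$$\mathbb E_g\sum_{\lambda\in\Lambda}\mu(\mathbf b+\lambda)=\mu(\mathbf b)+\sum_{j=1}^k\mu(b^{j-1})\sum_{a\ne0}\mu(b_j+a)\le c\sum_{j=0}^k\mu(b^j),$$
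where $c$ is an absolute constant and $\mu(b^0)=1$.

Each entry of $\mathbf B$ has differential entropy zero, so $\log\mu(B^j)$ is a zero-mean random walk. Jensen's and Doob's inequalities give $\mathbb E_gD_g=O(\sqrt k)$ as before. Fix a $g$ with $D_g=O(\sqrt k)$.

By (13), we can couple $\tilde{\mathbf T}$ with a uniform point $\mathbf T$ of the cube so that $\mathbb E\|\mathbf T-\tilde{\mathbf T}\|^2=O(k^{3/4})$, because each differing coordinate contributes at most 1. We have $k\sigma_\Lambda^2=\mathbb E\,\mathrm{dist}(\mathbf T,\Lambda)^2$ and $\mathrm{dist}(\mathbf T,\Lambda)\le\|\mathbf B\|+\|\mathbf T-\tilde{\mathbf T}\|$. Minkowski's inequality yields
$$\sigma_\Lambda\le(2\pi e)^{-1/2}+O(k^{-1/8}).$$
Fix $k$ large enough for the claimed bound.

It remains to choose $h$. Let $\theta(z)$ be the Taylor polynomial of degree $k-1$ of $-\ln g(z)$ at the origin. The entire function $e^{\theta(z)}$ has no zeros, and its first $k$ coefficients are those of $1/g$. Let $h$ be a Taylor polynomial of $e^\theta$ of sufficiently high degree, at least $k$. By uniform convergence, $h$ has no zeros in $|z|\le1$. Since $hg\equiv1\pmod{z^k}$, we have $\mathsf H_k=\mathsf G^{-1}$. ∎

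## Appendix II. Proof of Lemma 3

We decode over a window of several codewords, as is usual for asynchronous MACs [3], [4]. Choose an integer $M\ge1$ such that
$$\theta\triangleq C-(1+2/M)(R_1+R_2)>0.$$
Let $n=(4M+2)\ell$, where $\ell$ is a large multiple of $k$, and take $\epsilon=\theta/(8M+4)$.

*Encoding.* Cut each frame into $4M+2$ segments of length $\ell$. Each segment position of user $i$ has its own independent codebook of $\lfloor2^{\ell R_i}\rfloor$ words, drawn independently and uniformly from $\mathbb A^\ell$. A message consists of one index per segment. The concatenated codewords form the word that is passed to the inner scheme. We ignore the input constraints until the last step.

*Decoding.* To decode a target segment, use the window formed by that segment and the $M\ell$ positions on each side of it. The window has length $n/2$, and the segments that meet it have distinct codebooks. An assignment of indices to these segments *passes* if $(Y'-\hat c_1-\hat c_2)_{I^\circ}\in\mathcal N_I$ for every sub-interval $I$ of the window. The decoder takes the index of the target from any assignment that passes.

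*Error probability.* By (b), the true assignment fails with probability at most $n^2e^{-\gamma n}$.

Now fix a set of segments that includes the target, and consider the assignments that are wrong on exactly this set. There are at most $2^{4M+4}$ such sets. Let $I$ be the maximal sub-interval of the window that contains the target and is covered by wrong segments. Then $|I|\ge\ell$, and there are two cases.

- If $I$ reaches neither end of the window, then every wrong segment that meets $I$ lies inside $I$. Each user has at most $|I|/\ell$ of them.
- Otherwise $|I|\ge M\ell$. Each user has at most $|I|/\ell+2\le(1+2/M)|I|/\ell$ wrong segments that meet $I$.

In both cases there are at most $2^{(1+2/M)|I|(R_1+R_2)}$ choices for the indices that affect $I$.

For each choice, the difference between the true and the assumed codeword sums is uniform on $\mathbb A^I$, because every position of $I$ lies in a wrong segment. By (a), $Z'_{I^\circ}$ is independent of the codebooks and messages, and hence of this difference. So the test on $I$ is passed with probability at most $2^{-|I|C+\epsilon n}$. The probability that some assignment with a wrong target passes is therefore at most
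$$2^{4M+4}\,2^{-\theta\ell+\epsilon n}=2^{4M+4}\,2^{-\theta\ell/2}.$$

*Input constraints.* Let an encoder transmit zeros in any frame where its input would violate the constraint. At most four frames meet the window, so by (c) this adds at most $4e^{-\gamma n}$ to the error probability.

All these terms are exponentially small in $n$. Their sum over the $8M+4$ targets and the at most $n$ delays tends to zero. Hence one fixed choice of codebooks and seeds works for all delays simultaneously. ∎

## Appendix III. An Upper Bound on the Single-Letter Rate Sum

Condition on $U_1=u_1$ and $U_2=u_2$. The pairs $(S_1,X_1)$ and $(S_2,X_2)$ remain independent. Under the conditional law, define
$$\alpha_i=|1-2P(S_i=1)|,\qquad\beta_i=|1-2P(X_i\oplus S_i=1)|,$$
$$\tau_i=2\min\{P(X_i=0),P(X_i=1)\},\qquad\chi_i=H(X_i)=1-\psi(1-\tau_i).$$
Then $\beta_i\le\alpha_i+\tau_i$. The inequality $H(S_i)\le H(X_i\oplus S_i)+H(X_i)$ gives $\psi(\beta_i)\le\chi_i+\psi(\alpha_i)$.

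Using $H(Y)\le1$ as in [1, Lemma 1], the expression (8) is at most the average over $(u_1,u_2)$ of
$$\psi(\beta_1\beta_2)-\psi(\alpha_1)-\psi(\alpha_2). \tag{14}$$

We claim that for each user, with the index omitted,
$$\chi\,[\beta^2-\chi]^+\le\psi(\alpha). \tag{15}$$
We may replace $\alpha$ by $\min\{\alpha,1-\tau\}$, so that $\beta\le\alpha+\tau\le1$. By (10), $w_1x^2\le\psi(x)\le x^2$.

*Case $\tau\le1/3$.* Here $\chi\ge1-(1-\tau)^2\ge\tau(2\alpha+\tau)$, so $\beta^2-\chi\le\alpha^2$. Also $\chi\le H_b(1/6)<0.66<w_1$. Together these give (15).

*Case $\tau>1/3$.* The derivative $\psi'$ is convex, $\psi'(0)=0$, and $\psi'(2/3)=\frac12\log5<4/3$. Hence $\psi'(x)\le2x$ on $[0,2/3]$. The function $(x+\tau)^2-\psi(x)$ therefore increases on $[0,1-\tau]$, and its value at the right endpoint is $\chi$. Thus $\beta^2-\chi\le\psi(\alpha)$, and (15) follows because $\chi\le1$.

For the given $(u_1,u_2)$, assume by symmetry that $\chi_2\le\chi_1$. From (10) and (15),
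$$\begin{aligned}\psi(\beta_1\beta_2)\le\beta_1^2\psi(\beta_2)&\le\beta_1^2\chi_2+\psi(\alpha_2)\\&\le\chi_1\chi_2+\chi_1[\beta_1^2-\chi_1]^++\psi(\alpha_2)\\&\le\chi_1\chi_2+\psi(\alpha_1)+\psi(\alpha_2).\end{aligned}$$
So (14) is at most $\chi_1\chi_2$. Since $U_1$ and $U_2$ are independent, the average of $\chi_1\chi_2$ is $H(X_1|U_1)H(X_2|U_2)\le\eta_1\eta_2$. ∎
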